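# Distributed Estimation, Optimal Rates and the Geometry of Secants

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are spread over $d$ machines with $m$ observations each, a regular parametric model can be learned from short messages with only a second-order loss of efficiency. We determine what happens without regularity. For every compact parametric family of Hölder densities bounded above and below, we characterize, up to logarithmic factors, the number of machines needed to reach a given accuracy with $b$ bits per machine. The characterization covers both one-shot and arbitrary interactive protocols. It measures how well differences between nearby densities can be seen through the sufficient statistics of a $b$-dimensional exponential family and $b$ selected observations.

The loss can be severe. For a ReLU classifier of any fixed architecture with at least three inputs and four first-layer units, the minimax squared error is $1/(m+db)$ up to logarithms, against $1/(md)$ for pooled data. In contrast, every compact analytic family with $q$ parameters, including Gaussian mixtures, LDA and tanh networks, can be learned at the centralized rate from $2q+1$ sums per machine.

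## 1 Introduction

Data that cannot be pooled have to be summarized where they are stored, after which a fusion center turns the summaries into one model. The basic question is which models can be learned in this way without wasting most of the data.

Liu and Ihler (2014) studied this question for regular models summarized by local maximum likelihood estimates (MLEs). Local MLEs can be merged exactly on full exponential families. On curved families the loss is of second order and is measured by statistical curvature. They named LDA and neural networks as further targets. Such models are singular: their parameters are not identifiable, their Fisher information degenerates, and curvature is undefined. It is then unclear whether even the rate of convergence survives, or what a machine should send.

In this paper we determine the rate without assuming regularity and without restricting the form of the messages. The role of curvature is taken by the *secants* of the family, the differences $p_\theta-p_{\theta'}$. We show that one spectral quantity, computed from secants too short for a single machine to resolve, gives the number of machines needed. Random secants with arbitrary endpoints govern one-shot protocols, and those with independent, identically distributed endpoints govern interactive protocols. It follows that any protocol can be replaced, at a polylogarithmic cost, by one that sends only local MLEs, sums of features and selected observations.

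For neural networks we obtain a dichotomy. With an analytic activation, one round of logarithmically many bits per machine attains the centralized rate. With ReLU and at least three inputs, no protocol has a substantially better worst-case rate than training on one machine or spending the whole budget on raw observations.

**Related Work.** Sharp communication bounds are known for particular models, including Gaussian and sparse means (Zhang et al., 2013; Shamir, 2014; Braverman et al., 2016), discrete distributions (Acharya et al., 2020) and smoothness classes (Szabó and van Zanten, 2020). For general classes, the closest results pass through statistical queries (Steinhardt et al., 2016; Feldman, 2017; Feldman and Ghazi, 2017). Those reductions lose polynomial factors and so do not determine rates. Edmonds et al. (2020) give a characterization by duality for locally private linear queries.

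Our lower bound uses the Hellinger inequality of Jayram (2009), as do Braverman et al. (2016). It also builds on Barnes et al. (2020) and Barnes and Özgür (2021), who bound the trace of the Fisher information of a message at each parameter. We need a stronger statement, in which one matrix dominates the information throughout a ball. The exponent $3/(r+3)$ in Section 5 was found by Parhi and Nowak (2023), also using ridge functions, for linear estimators of infinitely wide networks. Here it arises for arbitrary protocols and four neurons.

Section 3 combines a Noetherian argument familiar from singular learning theory (Watanabe, 2009) with Whitney's projection argument. Sontag (2002) and Amir et al. (2023) obtain identifiability from $2q+1$ measurements, whereas we need a Lipschitz inverse. Such inverses are known for particular mixture models (Doss et al., 2023), and normalized secants are central in compressive learning (Gribonval et al., 2021).

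## 2 Problem Setting

Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be a family of densities with respect to a measure $\nu$ on $\mathcal X$, with $\Theta\subset\mathbb R^q$ compact. Each of $d$ machines holds $m$ independent observations from the same unknown $p_\theta$, and $n=md$. We consider two types of protocol *with $b$ bits per machine*:

- *One-shot*: each machine sends $b$ bits computed from its own sample.
- *Interactive*: the machines write at most $db$ bits in total on a public board, in any number of rounds. The board and the public randomness determine who writes next.

Both types may use public and private randomness and unlimited computation. Write $\|\cdot\|$ for the $L^2(\nu)$ norm. A protocol has *accuracy* $\varepsilon$ if its output satisfies
$$\mathbb P_\theta\big(\|\hat p-p_\theta\|<\varepsilon\big)\ge0.9\qquad\text{for all }\theta\in\Theta .$$
The constants $c,C>0$ depend only on the family and may change from line to line. Logarithms are natural. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, so that total variation distance is at most $H$.

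## 3 No Loss of Rate on Analytic Families

On a full exponential family, adding the local sufficient statistics loses nothing. We first show that on any analytic family, however singular, adding finitely many statistics preserves the rate $1/n$.

**Definition 3.1.** Let $\mathbb B$ be a Banach space continuously included in $L^1(\nu)$. The family is *analytic in $\mathbb B$* if $\theta\mapsto p_\theta$ extends to a neighborhood of $\Theta$ as a map into $\mathbb B$ that is locally given by absolutely convergent power series.

**Theorem 3.2.** *Let $\mathcal P$ be analytic in $\mathbb B$.*

*(1). There is a bounded function $\phi:\mathcal X\to\mathbb R^{2q+1}$ such that*
$$\|p_\theta-p_{\theta'}\|_{\mathbb B}\le C\,|\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi|\qquad\text{for all }\theta,\theta'\in\Theta .$$

*(2). Let $n$ i.i.d. observations from any density $p^*\in\mathbb B$ be divided among the machines in any manner. There is a one-shot protocol with $O(\log n)$ bits per machine such that*
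$$\mathbb E\|p_{\hat\theta}-p^*\|_{\mathbb B}^2\le C\Big(\inf_\theta\|p_\theta-p^*\|_{\mathbb B}^2+\frac1n\Big).$$

*Proof.* See Appendix A. ∎

Part (2) allows misspecification and data-dependent partitions, two of the practical issues that Liu and Ihler (2014) examined by experiment.

**Example 3.3 (Hidden Variables).** Gaussian mixtures with a fixed number of components are analytic in $L^1$ when the means and positive definite covariances range over compact sets. Indeed, their complex extensions in the parameters are locally dominated by an integrable function. Weights may vanish and components may coincide. LDA with fixed vocabulary, document length and number of topics is analytic when the Dirichlet parameters range over a compact subset of the positive orthant. The network classifiers of Section 5.1 are analytic in the supremum norm if ReLU is replaced by tanh, softplus or GELU.

## 4 Information Loss on General Families

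Theorem 3.2 holds because finitely many features see a fixed fraction of every secant. We now measure how far a general family is from having this property, and show that this measure determines the optimal rate.

### 4.1 Secants and Designs

**Definition 4.1.** Let $\mathcal X=[0,1]^r\times\mathcal Y$ with $\mathcal Y$ finite, and let $\nu$ be the uniform probability measure. We call $\mathcal P$ a *Hölder family* if, for some $\kappa\ge1$ and $\alpha\in(0,1]$,
$$\kappa^{-1}\le p_\theta\le\kappa,\qquad |p_\theta(u,y)-p_{\theta'}(u',y)|\le\kappa\big(|\theta-\theta'|^\alpha+|u-u'|^\alpha\big).$$

On such a family, $\|p-p'\|^2$, squared Hellinger distance and KL divergence agree up to constant factors. Throughout this section, $\mathcal P$ is a Hölder family, $1\le b\le m$ are integers, and $0<\varepsilon<1/10$.

A *design* is a pair $D=(A,w)$. Here $A$ is a finite-rank operator on $L^2(\nu)$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le b$, and $w:\mathcal X\to[0,1]$ satisfies $\int w\,d\nu\le b/m$. A machine *executes* $D$ by sending two things:

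- *Sums.* It uses public randomness to draw an orthogonal projection $P$ of rank at most $b$ with $\mathbb EP=A$. It sends $\sum_i\phi_j(x_i)$ for an orthonormal basis $\{\phi_j\}$ of the range of $P$.
- *Samples.* It forwards each observation $x_i$ independently with probability $w(x_i)$.

Such a $P$ exists because the vector of eigenvalues of $A$ is a convex combination of 0–1 vectors with at most $b$ ones. The sums are the sufficient statistics of an exponential family of dimension at most $b$. The strength with which the message registers a secant $\Delta=p-p'$ is
$$D(\Delta)=m\Big(\langle\Delta,A\Delta\rangle+\int w\Delta^2\,d\nu\Big).$$

**Definition 4.2 (Secant Information).** Let $\pi$ be the law of a random pair $(p,p')$ and let $\Delta=p-p'$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_\pi[\Delta\otimes\Delta]$, and let $v(x)=\mathbb E_\pi\Delta(x)^2$. Set
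$$g(\pi)=\sup_D\mathbb E_\pi D(\Delta)=m(\lambda_1+\dots+\lambda_b)+m\sup_w\int wv\,d\nu .$$
Call $\pi$ *$(\varepsilon,\rho)$-admissible* if $\pi(\|\Delta\|\ge\varepsilon)\ge1/2$ and there is a set $S\subset\mathcal P$ of squared diameter at most $\rho$ that contains $p$ and $p'$ almost surely. With $\inf\emptyset=\infty$, define
$$G_{\rm one}(\varepsilon,\rho)=\inf\{g(\pi):\pi\text{ admissible}\},$$
$$G_{\rm int}(\varepsilon,\rho)=\inf\{g(\mu\otimes\mu):\mu\otimes\mu\text{ admissible}\}.$$

A full local sample carries information of order $m\varepsilon^2$ about a secant of length $\varepsilon$. The ratio $G/(m\varepsilon^2)$ is therefore the fraction that survives compression.

Below, $\ell=\log(m/\varepsilon)$ and $\Lambda=\ell^{C_0}$, where $C_0$ is a sufficiently large constant depending only on the family. The symbol $*$ stands for either type of protocol, "one" or "int".

### 4.2 Lower Bound

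**Theorem 4.3 (Lower Bound).** *If a protocol of type $*$ with $b$ bits per machine has accuracy $\varepsilon/2$, then*
$$d\ \ge\ \frac1{\Lambda\,G_*\big(\varepsilon,\ 1/(\Lambda m)\big)}.$$

*Sketch of Proof.* Each sample can be simulated from noisy evaluations of the density at public random points. On a set of small diameter, this gives a Gaussian experiment with a small mean. We prove that every message in this experiment is dominated, uniformly over small means, by one quadratic form with bounded norm and trace proportional to the number of bits. A random matrix bound compares that form with $g(\pi)$. The full proof is in Appendix B. ∎

### 4.3 Optimal Protocols

**Theorem 4.4 (Upper Bound).** *If*
$$d\ \ge\ \Lambda\Big(1+\frac1{m\varepsilon^2}+\frac1{G_*(\varepsilon,\ \Lambda/m)}\Big),$$
*then there is a protocol of type $*$ with at most $\Lambda b$ bits per machine and accuracy $5\varepsilon$. Its messages consist of local MLEs over a finite net, sums and samples. The interactive protocol uses $O(\ell)$ rounds.*

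The term $1/(m\varepsilon^2)$ is the usual requirement for pooled data. The two theorems match in the following precise sense.

**Corollary 4.5.** *Let $\Theta$ be connected and $\varepsilon<1/20$. Suppose some protocol of type $*$ has accuracy $\varepsilon$ with resources $(m,d,b)$. Then the protocol of type $*$ in Theorem 4.4 has accuracy $10\varepsilon$ after each of $m$, $d$ and $b$ is multiplied by a factor of at most $\ell^C$.*

*Proof.* See Appendix C for both statements. ∎

## 5 Examples and Practical Issues

### 5.1 ReLU Networks

Fix a fully connected ReLU architecture of any depth, with $r$ inputs, at least four units in the first hidden layer and one linear output $F_\theta$. All weights and biases range over $[-1,1]$. We observe $u$ uniform on $[0,1]^r$ and a label $y\in\{\pm1\}$ with $\mathbb P(y\mid u)=1/(1+e^{-yF_\theta(u)})$. This gives the Hölder family
$$p_\theta(u,y)=1+y\tanh\big(F_\theta(u)/2\big).$$
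With pooled data, its minimax squared error is $1/n$ up to a logarithmic factor.

**Theorem 5.1.** *Let $1\le b\le m$, $n\ge3$ and*
$$R_*=\min\Big\{\frac1m,\ \frac1{db},\ \max\Big(\frac1n,\ (nb)^{-3/(r+3)}\Big)\Big\}.$$
*There is a factor $L=C(\log n)^C$ such that the following hold.*

*(1). No interactive protocol with $b$ bits per machine has accuracy $\sqrt{R_*/L}$.*

*(2). A one-shot protocol with at most $Lb$ bits per machine has accuracy $\sqrt{LR_*}$.*

*For $r\ge3$, we have $R_*\asymp1/(m+db)$.*

*Proof.* See Appendix D. ∎

Take $r\ge3$, $m=d=\sqrt n$ and polylogarithmic $b$. The best squared error is then $n^{-1/2}$ up to logarithms, which one machine attains alone. Reaching the centralized rate requires nearly as many bits as there are observations, although the network has a fixed number of parameters. The same architecture with tanh units attains $1/n$ by Theorem 3.2.

The lower bound applies to parameter averaging, KL-averaging, distillation and federated gradient methods alike. It is a worst-case statement. The hard networks contain four nearly cancelling neurons, which create a thin feature whose position no machine can find alone.

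### 5.2 A Location Family with a Cusp

Interaction can change the rate even with one parameter. Fix $0<\alpha<1/2$ and a small constant $c_0>0$, and consider
$$p_\theta(u)=1+c_0\sum_{j\ge1}j^{-1-\alpha}\cos2\pi j(u-\theta),\qquad u\in[0,1],\quad\theta\in[0,1/2].$$

**Proposition 5.2.** *(1). For all $\varepsilon$ and $\rho$, $G_{\rm int}(\varepsilon,\rho)\ge c\,m\varepsilon^2/\ell^2$.*

*(2). For $\varepsilon=m^{-(1+2\alpha)/(1-2\alpha)}$ and large $m$,*
$$G_{\rm one}\big(\varepsilon,1/(\Lambda m)\big)\le Cb\,\varepsilon^2(\Lambda m)^{1/(1+2\alpha)}.$$

*Proof.* See Appendix E. ∎

Interactive protocols therefore attain the centralized rate up to logarithms. At the accuracy in part (2), one-shot protocols need more machines by a factor of at least $m^{2\alpha/(1+2\alpha)}/b$, again up to logarithms.

## 6 Conclusion and Future Directions

The connection between distributed learning and exponential families extends from second-order constants to rates of convergence. On Hölder families, sufficient statistics and selected observations, guided by local estimates, are nearly optimal among all messages. Our results treat the family as fixed, its constants may be large, and the protocols are not computationally efficient. It remains to remove the logarithms, to find the sharp dependence on the number of parameters, and to extend the characterization to densities that vanish or are unbounded.

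## Appendix A: Analytic Families

*Proof of Theorem 3.2.* Write $z=(\theta,\theta')$ and $F(z)=p_\theta-p_{\theta'}$.

**(i). Finitely many features suffice.** Fix $z_0\in\Theta^2$. In the ring of real analytic germs at $z_0$, let $\mathfrak m$ be the maximal ideal. Let $\mathcal I$ be the ideal generated by the germs $z\mapsto\int\varphi F(z)\,d\nu$ with $\varphi$ bounded. The ring is Noetherian, so finitely many of these germs, say $f_1,\dots,f_k$, generate $\mathcal I$.

Let $\chi\in\mathbb B^*$. Bounded functions separate the points of $\mathbb B$. Hence, for each $N$, some bounded $\varphi$ agrees with $\chi$ on the finitely many Taylor coefficients of $F$ of degree less than $N$. Thus $\chi\circ F\in\mathcal I+\mathfrak m^N$ for all $N$, and Krull's intersection theorem gives $\chi\circ F\in\mathcal I$.

It follows that the closed, convex, symmetric sets
$$E_N=\Big\{\chi\in\mathbb B^*:\ |\chi(F(z))|\le N\sum_j|f_j(z)|\ \text{ whenever }|z-z_0|\le1/N\Big\},$$
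defined for large $N$, cover $\mathbb B^*$. By Baire's theorem one of them has interior, and so contains a ball about zero. Taking the supremum over this ball gives $\|F(z)\|_{\mathbb B}\le C\sum_j|f_j(z)|$ near $z_0$. By compactness, there is a bounded $\varphi:\mathcal X\to\mathbb R^K$ such that
$$\|F(z)\|_{\mathbb B}\le C|f(z)|\quad\text{on }\Theta^2,\qquad f(z)=\int\varphi F(z)\,d\nu .$$

**(ii). Reduction to $2q+1$ features.** Enclose $\Theta$ in a finite union $\Theta'$ of closed boxes inside the domain of analyticity. Let $W$ be the closure of
$$\{f(z)/|f(z)|:\ z\in\Theta'\times\Theta',\ f(z)\ne0\}.$$
This compact set is definable in the o-minimal structure $\mathbb R_{\rm an}$. In that structure, closures and images under definable maps do not increase dimension, and dimensions add along fibers of constant dimension (van den Dries and Miller, 1996). Hence $\dim W\le2q$.

The set of pairs $(T,e)\in\mathbb R^{(2q+1)\times K}\times W$ with $Te=0$ therefore has dimension at most $2q+(2q+1)(K-1)<(2q+1)K$. So some matrix $T$ vanishes nowhere on $W$. By compactness, $|Tf(z)|\ge c|f(z)|$, and $\phi=T\varphi$ proves (1).

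**(iii). The estimator.** Each nonempty machine sends its sum of $\phi$, rounded to precision $n^{-1/2}$. Let $\bar\phi$ be the total divided by $n$. Then $\mathbb E|\bar\phi-\mathbb E_{p^*}\phi|^2\le C/n$ for any partition. Let $\hat\theta$ minimize $|\bar\phi-\mathbb E_\theta\phi|$. By (1), for every $\theta$,
$$\|p_{\hat\theta}-p_\theta\|_{\mathbb B}\le C|\bar\phi-\mathbb E_\theta\phi|\le C|\bar\phi-\mathbb E_{p^*}\phi|+C\|p^*-p_\theta\|_{\mathbb B}.$$
The triangle inequality gives (2). ∎

## Appendix B: Lower Bound

We start with the lemma that replaces an arbitrary message by a quadratic form.

**Lemma B.1.** *Let $\Pi$ be a finitely valued randomized function of $\xi\sim\mathcal N(a,I_M)$, with law $Q_a$. Let $I_0(\xi;\Pi)$ be the mutual information when $a=0$. There is a matrix $J$ with $0\preceq J\preceq2I$ and $\operatorname{tr}J\le4I_0(\xi;\Pi)$ such that, whenever $|a|,|a'|\le\eta\le1/2$,*
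$$H^2(Q_a,Q_{a'})\le(a-a')^TJ(a-a')+e^{-1/(8\eta^2)}.$$

*Proof.* Write $\xi=U+V$, where $U\sim\mathcal N(a,I/2)$ and $V\sim\mathcal N(0,I/2)$ are independent. Given $U=u$, the law of $(V,\Pi)$ does not depend on $a$. Under this law, let $J_u$ be the second moment matrix of $\mathbb E[2V\mid\Pi,U=u]$. Then $J_u\preceq2I$.

A distribution with mean $z$ has KL divergence at least $|z|^2$ from $\mathcal N(0,I/2)$, so $\operatorname{tr}J_u\le4I(V;\Pi\mid U=u)$. Set $J=\mathbb E_0J_U$. Then
$$\operatorname{tr}J\le4I_0(V;\Pi\mid U)\le4I_0(\xi;\Pi).$$

An infinitesimal shift of $a$ can equally be applied to $V$, so the score of $Q_a$ is $\mathbb E_a[2V\mid\Pi]$. By Jensen's inequality, its Fisher information satisfies $\mathcal F(a)\preceq\mathbb E_aJ_U$.

Under $a$, the log-likelihood ratio of $U$ between $a$ and $0$ has law $\mathcal N(|a|^2,2|a|^2)$. For $|a|\le\eta$, it exceeds $1$ with probability at most $e^{-1/(8\eta^2)}$. Splitting on this event gives
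$$\mathcal F(a)\preceq eJ+2e^{-1/(8\eta^2)}I .$$
Finally, put $\delta=a'-a$, so that $|\delta|\le1$, and use
$$H^2(Q_a,Q_{a'})\le\frac14\int_0^1\delta^T\mathcal F(a+t\delta)\,\delta\,dt .\qquad∎$$

The next two lemmas are known. We include their short proofs.

**Lemma B.2 (Jayram, 2009).** *Give each machine a null and an alternative input law. Let $Q^T$ be the law of the transcript when the inputs are independent and exactly the machines in $T$ use the alternative. Then*
$$H^2(Q^\emptyset,Q^{[d]})\le4\sum_kH^2(Q^\emptyset,Q^{\{k\}}).$$

*Proof.* The probability of a transcript is a product with one factor per machine. For disjoint $T,T'$ this gives $Q^TQ^{T'}=Q^\emptyset Q^{T\cup T'}$, and hence $H^2(Q^T,Q^{T'})=H^2(Q^\emptyset,Q^{T\cup T'})$.

Consider an even number $t$ of disjoint sets $T_i$. Apply the inequality $\sum_{i<j}|z_i-z_j|^2\le t\sum_i|z_i-z_0|^2$ to $z_i=\sqrt{Q^{T_i}}$ and $z_0=\sqrt{Q^\emptyset}$. It shows that merging the sets along a uniformly random perfect matching multiplies $\sum_iH^2(Q^\emptyset,Q^{T_i})$ by at most $t/(t-1)$ in expectation. Start with the singletons, padded by empty sets to a power of two, and iterate. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

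**Lemma B.3 (Rudelson, 1999).** *Let $Y_1,\dots,Y_N$ be independent random elements of a Hilbert space with $|Y_i|^2\le t$, and let $Z=\sum_iY_i\otimes Y_i$. Then*
$$\mathbb E\|Z\|_{\rm op}\le2\|\mathbb EZ\|_{\rm op}+8t\log(2N).$$

*Proof.* For symmetric $N\times N$ matrices $B_i$ and independent uniform signs $s_i$, we have $\mathbb E\|\sum s_iB_i\|_{\rm op}\le(2\log(2N)\|\sum B_i^2\|_{\rm op})^{1/2}$ (Tropp, 2015, Chapter 4). Symmetrize, and apply this inequality in the span of the $Y_i$:
$$\mathbb E\|Z-\mathbb EZ\|_{\rm op}\le2\sqrt{2t\log(2N)\,\mathbb E\|Z\|_{\rm op}}\le\tfrac12\mathbb E\|Z\|_{\rm op}+4t\log(2N).\qquad∎$$

*Proof of Theorem 4.3.* Suppose that $\pi$ is $(\varepsilon,1/(\Lambda m))$-admissible on a set $S$, and that $g=g(\pi)$ satisfies $dg<1/\Lambda$. We show that accuracy $\varepsilon/2$ is impossible. The design $A=0$, $w\equiv b/m$ gives $g\ge\varepsilon^2/2$, so $d\le e^{2\ell}$.

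We choose a large constant $C_1$ first and $C_0$ afterwards. Set
$$M=\lceil C_1m\ell\rceil,\qquad\sigma^2=\frac1{C_1\ell},\qquad\eta^2=\frac1{8C_1\ell}.$$

**(i). Gaussian simulation.** Let the true density be $p$. Give machine $k$ public independent points $X^k=(x_1,\dots,x_M)$ drawn from $\nu$, and private independent values $\zeta_i\sim\mathcal N(p(x_i),\sigma^2)$. It accepts $x_i$ with probability $\zeta_i/(2\kappa)$, clipped to $[0,1]$. It runs the protocol on the first $m$ accepted points, padding arbitrarily if necessary.

Given $x_i$, the acceptance probability differs from $p(x_i)/(2\kappa)$ by at most $e^{-1/(2\kappa^2\sigma^2)}$. With the exact probability, accepted points are i.i.d. from $p$, and fewer than $m$ are accepted with probability at most $e^{-M/(16\kappa)}$. For large $C_1$, the total error over all machines is at most $0.01$ in total variation. The simulated protocol therefore succeeds with probability at least $0.89$.

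Choose a reference density $p_0$. In the one-shot case, take any element of $S$. In the interactive case, where $\pi=\mu\otimes\mu$, take the mean of $\mu$. After centering and scaling, machine $k$ observes
$$\xi^k\sim\mathcal N(a_p^k,I_M),\qquad a_p^k=(p-p_0)(X^k)/\sigma .$$

**(ii). The means are small.** For $p\in S$, the function $f=p-p_0$ satisfies $\|f\|^2\le1/(\Lambda m)$. By the Hölder condition, $|f|\ge\|f\|_\infty/2$ on a set of measure at least $c\|f\|_\infty^{r/\alpha}$. Hence
$$\|f\|_\infty^2\le s:=C\Lambda^{-2\alpha/(2\alpha+r)}.$$
Since $\mathbb E_\nu e^{f^2/s}\le1+2\|f\|^2/s$, Markov's inequality gives
$$\mathbb P\Big(\sum_if(x_i)^2>2M\|f\|^2+C_1\ell s\Big)\le e^{-C_1\ell}.$$
For large $C_0$, it follows that $\mathbb P(|a_p^k|>\eta)\le e^{-C_1\ell}$ for each $p\in S$ and each $k$.

**(iii). Linearization.** Condition on all public randomness, including the points $X^k$. Let $Q_p$ be the law of the transcript $\Pi$ under $p$. Let $Q_p^k$ be its law when machine $k$ has density $p$ and all other machines have $p_0$.

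Lemma B.1, applied to the channel $\xi^k\mapsto\Pi$ with the other machines at $p_0$, gives a matrix $J_k$. The inputs are independent and $\Pi$ takes at most $2^{db}$ values, so
$$\sum_k\operatorname{tr}J_k\le4\sum_kI_0(\xi^k;\Pi)\le4db\log2\le3db .$$

In the one-shot case, draw $(p,p')$ from $\pi$. In the interactive case, draw $p$ from $\mu$ and put $p'=p_0$, which halves $\mathbb E[\Delta\otimes\Delta]$ and $v$. Call the resulting law $\pi'$. In both cases $g(\pi')\le g$. Averaging over $\pi'$ and the public randomness, and using $H^2\le2$ on the exceptional events of (ii), we obtain
$$\mathbb E\sum_kH^2(Q_p^k,Q_{p'}^k)\le\sigma^{-2}\,\mathbb E\sum_k\Delta(X^k)^TJ_k\,\Delta(X^k)+5de^{-C_1\ell}.\tag{1}$$

**(iv). Comparison with $g$.** In this step, $v$ and the eigenvalues refer to $\pi'$. Let $P$ project onto the top $b$ eigenvectors of $\mathbb E[\Delta\otimes\Delta]$. Put
$$v_P(x)=\mathbb E(P\Delta)(x)^2,\qquad t=g/b,\qquad\Omega=\{v>t\}\cup\{v_P>t\}.$$
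Since $\int v_P\,d\nu\le g/m$, we have $\nu(v_P>t)\le b/m$. Also $\nu(v>t)\le b/m$, since otherwise a multiple $w$ of the indicator of this set would give $m\int wv\,d\nu>g$. Thus $\mathbf 1_\Omega/2$ is an allowed $w$, and $\int_\Omega v\,d\nu\le2g/m$.

Split $\Delta=\Delta'+\Delta''$ with $\Delta''=\mathbf 1_{\Omega^c}(\Delta-P\Delta)$. Then
$$\mathbb E\|\Delta'\|^2\le\frac{3g}m,\qquad\sup_x\mathbb E\Delta''(x)^2\le\frac{4g}b,\qquad\|\mathbb E[\Delta''\otimes\Delta'']\|_{\rm op}\le\lambda_{b+1}\le\frac g{mb}.$$

Let $K_k=\mathbb E_{\pi'}[\Delta''(X^k)\Delta''(X^k)^T]$. This is the Gram matrix of the vectors $Y_i=\Delta''(x_i)\in L^2(\pi')$. The operators $\mathbb E[Y_i\otimes Y_i]$ and $\mathbb E[\Delta''\otimes\Delta'']$ have the same norm. Place the vectors of different machines in orthogonal copies of $L^2(\pi')$ and apply Lemma B.3:
$$\mathbb E\max_k\|K_k\|_{\rm op}\le\frac{2Mg}{mb}+\frac{32g}b\log(2dM)\le\frac{C\ell g}b .$$
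The matrices $J_k$ do not depend on the random pair. Using $J_k\preceq2I$ for $\Delta'$ and the trace bound for $\Delta''$,
$$\mathbb E\sum_k\Delta(X^k)^TJ_k\Delta(X^k)\le4dM\,\mathbb E\|\Delta'\|^2+6db\,\mathbb E\max_k\|K_k\|_{\rm op}\le C\ell\,dg .$$
So (1) is at most $C\ell^2/\Lambda+5de^{-C_1\ell}$, which is less than $10^{-3}$ for our choice of constants.

**(v). One-shot protocols.** Given the public randomness, the messages are independent, so $H^2(Q_p,Q_{p'})\le\sum_kH^2(Q_p^k,Q_{p'}^k)$. Some pair with $\|p-p'\|\ge\varepsilon$ therefore has expected squared Hellinger distance at most $0.002$. The two output laws are within $0.05$ in total variation. But the event $\|\hat p-p\|<\varepsilon/2$ has probability at least $0.89$ under $p$ and at most $0.11$ under $p'$, a contradiction.

**(vi). Interactive protocols.** Lemma B.2 gives $\mathbb EH^2(Q_p,Q_{p_0})\le0.004$, so the average total variation distance is at most $0.07$. Every open ball of radius $\varepsilon/2$ has $\mu$-measure at most $1/\sqrt2$, because two independent draws are at least $\varepsilon$ apart with probability at least $1/2$. Under $p_0$ the output is independent of $p$. The average success probability is thus at most $1/\sqrt2+0.07<0.89$, again a contradiction. ∎

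## Appendix C: Optimal Protocols

**Discretization.** Fix a large constant $C_2$, and call an event *negligible* if its probability is at most $e^{-C_2\ell}$. Let $\mathcal P_0\subset\mathcal P$ be an $e^{-C_2\ell}$-net in the supremum norm, with $\log|\mathcal P_0|\le C\ell$. The constants below depend polynomially on $C_2$.

Since $G_*\ge\varepsilon^2/2$, our protocols use at most $Ce^{5\ell}$ observations and exclude at most $Ce^{5\ell}$ negligible events. Surplus machines are ignored. For large $C_2$, at a total cost of $0.05$ in probability, we may therefore assume that the true density $p^*$ lies in $\mathcal P_0$ and that none of these events occurs. The first assumption changes the error by less than $\varepsilon$.

**Local MLEs.** Machine $k$ sends the MLE $\hat p_k$ over $\mathcal P_0$ computed from its first $m_0=\lfloor m/2\rfloor$ observations. A fixed $p$ has likelihood at least that of $p^*$ with probability at most $e^{-m_0H^2(p,p^*)/2}$. By a union bound, outside a negligible event,
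$$p^*\in S_k:=\{p\in\mathcal P_0:\|p-\hat p_k\|^2\le C\ell/m\}.$$
For $m=1$ this holds trivially. Designs are executed on the remaining $m'=\lceil m/2\rceil$ observations.

**Message length.** Outside negligible events, a machine's sums are at most $e^{C\ell}$ in absolute value, by Markov's inequality. It also forwards at most $Cb\ell$ points, by the binomial tail bound. We round sums and points to precision $e^{-C\ell}$, so a message has $O(b\ell^2)$ bits.

**Lemma C.1.** *Let $S\subset\mathcal P_0$ have squared diameter at most $C\ell/m$, and let $0<\gamma\le1$. For a suitable $N=O(\ell^2/\gamma)$, let $N$ machines execute designs $D_1,\dots,D_N$ on data independent of $S$ and of the designs. The center can then find $T\subset S$ such that:*

*(1). No $p,p'\in T$ satisfy $\min_kD_k(p-p')\ge\gamma$.*

*(2). If $p^*\in S$, then $p^*\in T$ outside a negligible event.*

*Proof.* Call $p,p'\in S$ *opponents* if $\Delta=p-p'$ satisfies $\min_kD_k(\Delta)\ge\gamma$. From the $k$-th message, the center can compute
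$$Z_k=\sum_i(P_k\Delta)(x_i)+\sum_{i\ \rm forwarded}\Delta(x_i)-m'\Big\langle P_k\Delta+w_k\Delta,\frac{p+p'}2\Big\rangle$$
up to rounding. This statistic changes sign when $p$ and $p'$ are exchanged.

Suppose that $p=p^*$, and put $B_k=\|P_k\Delta\|^2+\int w_k\Delta^2d\nu$. Given $P_k$, the mean of $Z_k$ is $m'B_k/2$ and its variance is at most $2\kappa m'B_k$. Since $\|P_k\Delta\|\le\|\Delta\|$, it follows that
$$\mathbb EZ_k\ge D_k(\Delta)/4,\qquad\operatorname{var}Z_k\le(2\kappa+m\|\Delta\|^2)D_k(\Delta)\le C\ell D_k(\Delta).$$
By Chebyshev's inequality, the sum over a group of $\lceil C\ell/\gamma\rceil$ machines exceeds $1$ with probability at least $3/4$. Rounding changes this sum by less than $1$.

Form $\lceil C\ell\rceil$ groups, and say that $p$ *beats* $p'$ if a strict majority of the computed group sums are positive. Let $T$ consist of the elements that beat all their opponents. Two opponents cannot beat each other, which gives (1). Hoeffding's inequality and a union bound over $\mathcal P_0$ give (2). ∎

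*Proof of Theorem 4.4.* Write $G=G_*(\varepsilon,\Lambda/m)$. For large $C_0$, each $S_k$ has squared diameter at most $\Lambda/m$. Designs form a convex set and $D(\Delta)$ is linear in $D$, so the minimax theorem applies against any finite set of alternatives.

**(i). One-shot protocol.** Put $\gamma=\min(1,G/2)$. Every law on the pairs in $S_k$ at distance at least $\varepsilon$ is admissible, and so has $g\ge G$. By the minimax theorem, there is a design $D_k$ with $D_k(p-p')\ge\gamma$ for all these pairs. If there are no such pairs, take any design. The choice depends only on $\hat p_k$, so the center knows it.

Machine $k$ sends $\hat p_k$ and executes $D_k$. Apply Lemma C.1 with $S=\bigcap_kS_k$. The set $T$ contains $p^*$ and has diameter less than $\varepsilon$. Output any element of $T$.

**(ii). Interactive protocol.** Put $\gamma=\min(1,G/13)$. Start with $S=S_1$ and an empty list. Repeat the following until $S$ is empty.

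(a) If more than $|S|/4$ elements of $S$ are at distance less than $\varepsilon$ from some $p\in S$, add $p$ to the list and delete those elements.

(b) Otherwise, choose a design $D$ such that every $T\subset S$ with $|T|\ge5|S|/6$ contains a pair with $D(p-p')\ge\gamma$. Have $N$ fresh machines execute $D$, and replace $S$ by the set from Lemma C.1.

We show that the design in (b) exists. Let $T$ be any random subset of $S$ of size at least $5|S|/6$, and let
$$S'=\{p\in S:\mathbb P(p\in T)\ge2/3\}.$$
Then $|S'|\ge|S|/2$, and each pair in $S'$ lies in $T$ with probability at least $1/3$. For every design,
$$\mathbb E\frac1{|T|^2}\sum_{p,p'\in T}D(p-p')\ \ge\ \frac1{12}\cdot\frac1{|S'|^2}\sum_{p,p'\in S'}D(p-p').$$
Because (a) does not apply, the law of two independent uniform elements of $S'$ is admissible. The supremum of the right side over $D$ is therefore at least $G/12$. The minimax theorem gives one design whose average over $T\times T$ is at least $\gamma$ for every such $T$, as required.

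Each step multiplies $|S|$ by at most $5/6$, so there are $O(\ell)$ steps. The true density is never removed in (b). Hence it is within $\varepsilon$ of a listed density.

Let $V$ be the span of the list, so that $\dim V=O(\ell)$. In a last round, $\lceil C\ell/(m\varepsilon^2)\rceil$ fresh machines send their sums of an orthonormal basis of $V$. By Markov's inequality, the resulting empirical estimate is within $\varepsilon$ of the projection of $p^*$ onto $V$ with probability at least $0.99$. It is then within $2\varepsilon$ of $p^*$. Output its nearest element of $\mathcal P_0$, which is within $4\varepsilon$ of $p^*$.

Both protocols use $O(\ell^3/\gamma+\ell/(m\varepsilon^2))$ machines and $O(b\ell^2)$ bits per machine. Including the discretization error gives accuracy $5\varepsilon$. ∎

*Proof of Corollary 4.5.* Apply both theorems at $2\varepsilon$. Theorem 4.3 gives $G_*(2\varepsilon,1/(\Lambda m))\ge1/(\Lambda d)$.

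Let $\tilde m=m\lceil\ell^C\rceil$ and let $\tilde\Lambda$ be the corresponding logarithmic factor. For large $C$, we have $\tilde\Lambda/\tilde m\le1/(\Lambda m)$. The quantity $g$ does not decrease when $m$ is replaced by $\tilde m$, as is seen by replacing $w$ with $mw/\tilde m$. So the value of $G_*$ needed in Theorem 4.4 at sample size $\tilde m$ is at least $1/(\Lambda d)$.

If $\mathcal P$ has diameter less than $2\varepsilon$, any output in $\mathcal P$ is accurate enough. Otherwise connectedness gives two densities at distance exactly $2\varepsilon$. The assumed protocol distinguishes them, so $dm\varepsilon^2\ge c$. Theorem 4.4 now applies with at most $\ell^Cd$ machines. ∎

## Appendix D: ReLU Networks

*Proof of Theorem 5.1.* For $r\ge3$,
$$\min\{1/m,1/(db)\}\le(nb)^{-1/2}\le(nb)^{-3/(r+3)}.$$
Thus $R_*=\min\{1/m,1/(db)\}$ for all such $r$. By ignoring extra inputs, it suffices to prove (1) for $r\le3$.

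**(i). Hard networks.** Define
$$\psi(s)=\tfrac13(s+\tfrac32)_+-(s+\tfrac12)_++(s-\tfrac12)_+-\tfrac13(s-\tfrac32)_+ .$$
This function is nonzero, odd and supported on $[-3/2,3/2]$. Let $u_0$ be the center of the cube. Draw a uniform unit vector $e\in\mathbb R^r$ and an independent uniform $t\in[-1/20,1/20]$. For small $h$, put
$$F(u)=h\,\psi\Big(\frac{e\cdot(u-u_0)-t}h\Big).$$
This is a sum of four ReLU units with all parameters in $[-1,1]$. Further layers can pass it on unchanged, since $F=(F+\frac12)_+-\frac12$.

The corresponding density is $1+f$, where
$$f(u,y)=y\,\omega\big(e\cdot(u-u_0)-t\big),\qquad\omega(s)=\tanh\big(h\psi(s/h)/2\big).$$
Let $\mu$ be its law. The function $\omega$ is odd, is bounded by $h$, is supported on $[-3h/2,3h/2]$, and has $\int\omega^2\asymp h^3$. Hyperplane sections near the center of the cube have volume bounded above and below, so $\|f\|^2\asymp h^3$. Averaging over $t$ gives $\sup_x\mathbb Ef(x)^2\le Ch^3$.

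**(ii). The spectrum.** Since $\int\omega=0$ and $0\le r-1\le2$, the Fourier transform of $\omega$ satisfies
$$|\hat\omega(\tau)|^2\le Ch^4\min(1,|h\tau|^2)\le Ch^{r+3}|\tau|^{r-1}.$$
For $\varphi\in L^2(\nu)$, let $\varphi_0(u)=(\varphi(u,1)-\varphi(u,-1))/2$, extended by zero outside the cube. As a function of $t\in\mathbb R$, the inner product $\langle\varphi,f\rangle$ has a Fourier transform of modulus $|\hat\varphi_0(\tau e)|\,|\hat\omega(\tau)|$. Plancherel's theorem and polar coordinates give
$$\mathbb E\langle\varphi,f\rangle^2\le Ch^{r+3}\,\mathbb E_e\int|\hat\varphi_0(\tau e)|^2|\tau|^{r-1}d\tau\le Ch^{r+3}\|\varphi\|^2.\tag{2}$$

For independent copies $f,f'$, this implies $\mathbb E\langle f,f'\rangle^2\le Ch^{r+6}$. Hence, for small $h$, we have $\|f-f'\|\ge\varepsilon:=ch^{3/2}$ with probability at least $1/2$. So $\mu\otimes\mu$ is $(\varepsilon,Ch^3)$-admissible.

The secant operator is at most $2\mathbb E[f\otimes f]$, and $v\le2\mathbb Ef^2$. Together with (2), this gives
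$$g(\mu\otimes\mu)\le C\big(m\min(h^3,bh^{r+3})+bh^3\big).$$
Take $h^3=R_*/L_1$, where $L_1=C'(\log n)^{C'}$ with $C'$ large. Then $h^3\le1/(L_1m)$, $dg\le C/L_1$ and $\ell\le C\log(nL_1)$. For large $C'$, we obtain $Ch^3\le1/(\Lambda m)$ and $dg<1/\Lambda$. Theorem 4.3 proves (1).

**(iii). Upper bound.** Now let $r$ be arbitrary. Each $F_\theta$ is Lipschitz with a uniform constant, and is affine on each cell of an arrangement of boundedly many hyperplanes.

Divide the cube into cells of side $h$. The cells meeting a hyperplane have total volume $O(h)$, and on these an affine function approximates $p_\theta(\cdot,y)$ within $O(h)$. On the other cells the error is $O(h^2)$. Thus every $p_\theta$ has squared distance $O(h^3)$ from the space of cellwise affine functions, whose dimension is $K=O(h^{-r})$.

Take $h^3$ of order $\varepsilon^2$ with a small enough constant, and let $P$ project onto this space. Every secant with $\|\Delta\|\ge\varepsilon$ then has $\|P\Delta\|^2\ge\varepsilon^2/2$. The design $A=\min(1,b/K)P$, $w\equiv b/m$ shows that, for every $\rho$,
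$$G_{\rm one}(\varepsilon,\rho)\ge c\big(b\varepsilon^2+m\min(\varepsilon^2,b\varepsilon^{2+2r/3})\big).\tag{3}$$

Put $\varepsilon^2=L_1R_*$, and note that $R_*\ge1/n$. There are three cases.

- If $\varepsilon\ge1/10$, any fixed density has error at most $C\varepsilon$.
- If $\varepsilon^2\ge1/m$, one local MLE over a net has squared error $O(\log n/m)$, which is $O(\varepsilon^2\log n)$.
- Otherwise $R_*\ne1/m$, $d\ge L_1$, $dm\varepsilon^2\ge L_1$ and $\ell\le2\log n$. By (3), $dG_{\rm one}\ge cL_1$. For large $C'$, Theorem 4.4 applies.

Enlarging $L_1$ to $L$ proves (2). ∎

## Appendix E: The Cusp Family

*Proof of Proposition 5.2.* Split the series at $j=1/|\theta-\theta'|$. This shows that the family is Hölder with exponent $\alpha$ and, by Parseval's identity, that
$$\|p_\theta-p_{\theta'}\|^2\asymp|\theta-\theta'|^{1+2\alpha}.$$

(1). Let $\mu\otimes\mu$ be admissible. There are $O(\ell)$ relevant dyadic scales, so for some $t\ge c\varepsilon^{2/(1+2\alpha)}$ the event $t\le|\theta-\theta'|\le2t$ has probability at least $c/\ell$.

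Divide $\Theta$ into intervals of length $c_1t$, with $c_1$ a small constant, and let $\mu_i$ be their masses. Call two intervals neighbors if they contain such a pair. Each interval has boundedly many neighbors, and
$$\mu_i\mu_j\le\min(\mu_i,\mu_j)(\mu_i+\mu_j).$$
Summing over neighbors shows that some two neighbors both have mass at least $c/\ell$.

Let $\varphi$ be a normalized secant joining these intervals. For small $c_1$, every secant joining them satisfies $|\langle\varphi,\Delta\rangle|\ge c\varepsilon$. Hence $\lambda_1\ge c\varepsilon^2/\ell^2$, which proves (1).

(2). Choose $h$ and $W$ with $h^{1+2\alpha}=C\varepsilon^2$ and $W^{1+2\alpha}=c/(\Lambda m)$. For large $m$ we have $h\le W\le1/4$. Let $\theta$ be uniform on $[0,W]$ and put $\theta'=\theta+h$. This law is $(\varepsilon,1/(\Lambda m))$-admissible.

Its second moment operator and its function $v$ are at most $1/W$ times those obtained by averaging $\theta$ over a full period. The full average is diagonal in the Fourier basis, with eigenvalues at most $Cj^{-2-2\alpha}(jh)^2\le Ch^2$. Its function $v$ is constant and at most $C\varepsilon^2$. Therefore
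$$g\le Cb(mh^2+\varepsilon^2)/W .$$
The choice of $\varepsilon$ gives $mh^2\le C\varepsilon^2$, which proves (2). ∎
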